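\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\pmb{e}}

\title{Nonparametric abundance estimation for spatial wildlife surveys\\ with detection times and randomly placed traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abundance estimates from spatial trapping surveys usually rest on a model for where animals live and a model for how they are detected. We show that neither is needed when traps are placed by a stratified random design and capture times are recorded. We assume that animals have bounded ranges and hazards, equal total catchability, and limited local crowding, and we let the survey area grow with the abundance $N$.
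If hazards are proportional over time, five occasions of single-catch, multi-catch, or proximity data give an asymptotically normal estimator with the optimal relative error $N^{-1/2}$. The activity centers, each animal's detection function, and the time pattern are otherwise arbitrary. The key is an exact identity that undoes trap competition.
One occasion of a removal survey, with no recaptures, attains the same rate up to logarithmic factors. Without proportionality it attains $N^{-1/5}$ up to logarithmic factors.
If only the occasion of each capture is recorded, then at sufficiently high but bounded crowding no estimator is consistent for single-catch or removal surveys, even with a known detection function.
\end{abstract}

\section{Introduction}

Spatial capture-recapture (SCR) methods estimate abundance from the places at which identified animals are caught \citep{efford04,borchers08}. They combine a point process for the activity centers with a detection function, typically half-normal. Both are idealizations: animals live in groups or defend territories, and their home ranges are irregular. The consequences have mainly been studied by simulation \citep[e.g.,][]{efford19,efford25}, and the usual remedy is a richer model \citep[e.g.,][]{reich14,seaton26,panchaud26}.

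Traps that close on capture are a particular difficulty, because animals then compete for traps while traps compete for animals \citep{efford09,distiller15}. \citet{baer26} recently used counting processes to obtain an exact likelihood for such surveys when capture times are known. Their framework covers proximity detectors, multi-catch traps, single-catch traps, and removal surveys. It takes activity centers to be independent and identically distributed and hazards to be a common function of distance and time. They fit parametric models and leave nonparametric analysis open.

The model matters more when traps close, since they close soonest where animals are most crowded. Suppose that traps are more than $2R$ apart, and that an animal has cumulative hazard one, over $m$ occasions, at a trap within distance $R$ and zero at any other. For a flat Poisson density, the likelihood of \citet[Corollary~1]{baer26} is maximized at
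\[
\widehat D=\frac{n}{\pi R^2\sum_k(1-e^{-T_k})},
\]
where $n$ animals are caught and $T_k$ is the hazard accumulated while trap $k$ is open. For proximity detectors $T_k=1$, and $\widehat D$ is unbiased for any stationary population. Now suppose the traps are single-catch and the animals live in herds that are out of reach of half of the traps. Then $\widehat D\le m/\{\pi R^2(1-e^{-1})\}$, however large the herds are.

Here we ask whether abundance can be estimated without either model. The population is fixed, each animal has its own unknown detection function, and traps are placed at random. We require bounded ranges and hazards, limited crowding, and equal total catchability. With hazards proportional over time, we obtain the parametric rate for the three SCR survey types from five occasions, and the same rate up to logarithms for removal surveys from one. We also show that, for traps that close, this is impossible in general without capture times. We know of no earlier estimator for such traps that is consistent in this generality.

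Several ingredients have precedents. Random placement replaces a density model in distance sampling \citep{buckland01}, and hook timers have been used to correct longline catches for saturation \citep{somerton95}. Our estimator of the time pattern rests on a symmetry that \citet{honore93} used for repeated durations; see also \citet{horowitz04} and, for linear estimating equations in discrete time, \citet{alvarez21}. For unmarked animals, \citet{chandler13} use a parametric spatial model, while \citet{huynh26} leaves detection times unrestricted but assumes independent sites with Poisson abundance.

Section~\ref{s:setup} gives the assumptions and Section~\ref{s:identity} the identity that undoes competition. Sections~\ref{s:scr} and~\ref{s:removal} treat SCR and removal surveys, and Section~\ref{s:notimes} treats surveys without capture times. A discussion follows in Section~\ref{s:discussion}. All proofs are in the Appendix.

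\section{Methodology}

\subsection{Setup}
\label{s:setup}

The survey period $(0,\tau]$ consists of occasions $I_j=(\tau_{j-1},\tau_j]$, $j=1,\dots,m$. After each occasion all traps are reset and, except in a removal survey, all animals are released. We call $e=(i,k)$, with $i$ an animal and $k$ a trap, a \emph{pair}. Let $C_e(t)$ count its captures, and let $C_{\bullet k}=\sum_iC_{ik}$.

As in \citet{baer26}, a \emph{potential capture} of $e$ at time $t$ becomes a capture when the at-risk process $Y_e(t)$ in Table~\ref{t:risk} equals one. Keeping only each animal's first detection on each occasion turns proximity data into multi-catch data, and we always make this reduction.

\begin{table}[ht]
\caption{The four survey types.}
\label{t:risk}
\centering
\begin{tabular}{ll}
\hline
Survey & $Y_{ik}(t)=1$ when, before time $t$,\\
\hline
Proximity & (no condition)\\
Multi-catch & $i$ has not been caught on this occasion\\
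Single-catch & neither $i$ nor $k$ has had a capture on this occasion\\
Removal & $i$ has never been caught, and $k$ has had no capture on this occasion\\
\hline
\end{tabular}
\end{table}

Fix $m$ and constants $R>0$ and $b>1$. The surveyor knows $R$, an upper bound on the radius of a home range, but need not know $b$.

\begin{asp}
\label{a:ph}
Given the trap layout, the potential captures of the pairs are independent Poisson processes with mean measures $h_e\,\d\Lambda(t)$. The \emph{clock} $\Lambda$ is a continuous distribution function on $(0,\tau]$ that gives each occasion mass at least $1/b$.
\end{asp}

This is a multiplicative intensity model \citep{andersen93} with proportional hazards. The clock need not be smooth or periodic, so activity can vary freely within and between occasions. The assumption fails if capture changes behavior. Section~\ref{s:removal} uses only first captures, and also considers hazards that are not proportional.

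\begin{asp}
\label{a:range}
A trap at $x_k$ has $h_{ik}=h_i(x_k)$, where $h_i:\mathbb{R}^2\to[0,b]$ is measurable and vanishes outside the disc of radius $R$ about a point $s_i$. The total catchability $\int h_i=\alpha\ge1/b$ is the same for all animals.
\end{asp}

Home ranges may have any shape and may differ between animals. Equal catchability is automatic for a common detection function. It also allows wide-ranging animals to be less detectable at each point, as described by \citet{efford14}. Some restriction on heterogeneity is unavoidable \citep{link03}.

Our target is the abundance in a region $W$,
\[
N_W:=\sum_i\frac1\alpha\int_Wh_i(x)\,\d x .
\]
An animal on the boundary is counted in proportion to its use of $W$, as in \citet{ivan13}. If $W$ contains every home range, $N_W$ is the population size $N$.

\begin{asp}
\label{a:design}
The points within distance $2R$ of $W$ are covered by $K$ cells of the unit square grid. Each cell receives two uniformly distributed sites $x_k$. Site $k$ holds a trap if $B_k=1$, where $B_k$ is Bernoulli$(1/2)$. All these choices are independent.
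\end{asp}

Thus $K$ is the expected number of traps. We treat an empty site as a trap with zero hazard, so $h_{ik}=B_kh_i(x_k)$. Put $w_{kk'}=2$ if sites $k\ne k'$ share a cell and $w_{kk'}=1$ otherwise. Then
\begin{equation}
\label{e:design}
\E\sum_kB_k\phi(x_k)=\int\phi,\qquad
\E\sum_{k\ne k'}w_{kk'}B_kB_{k'}\psi(x_k,x_{k'})=\iint\psi
\end{equation}
for bounded measurable $\phi$ and $\psi$, with integrals over the union of the cells.

Finally, let $\nu_c$ be the number of animals with $s_i$ within distance $R$ of cell $c$.

\begin{asp}
\label{a:size}
$N_W\ge K/b$ and $K^{-1}\sum_c\exp(\nu_c/b)\le b$.
\end{asp}

The points $s_i$ are not random. They may form herds or territories, or leave large areas empty. Independent activity centers with bounded intensity satisfy the second inequality with probability close to one when $b$ is large. Limits are taken as $K\to\infty$, and the population, region, and clock may all change with $K$. The assumptions imply that $N_W$ is of exact order $K$.

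\subsection{Undoing trap competition}
\label{s:identity}

In this section the layout is arbitrary and fixed, and the clock is known. The time that a pair spends at risk depends on animals that may never be seen. Nevertheless, its hazard has an exactly unbiased estimator, and so do products of hazards.

For a list $\e=(e_1,\dots,e_p)$ of pairs, put $Y_{\e}=\prod_rY_{e_r}$ and
\[
X_j:=\int_{I_j}Y_{\e}\,\d\Lambda,\qquad \delta_{rj}:=\int_{I_j}Y_{\e}\,\d C_{e_r}.
\]
Here $X_j$ is the exposure of the whole list on occasion $j$, and $\delta_{rj}$ indicates that a capture of $e_r$ ended it. Let $J=(j_1,\dots,j_p)$ range over ordered tuples of distinct occasions. For $y=(y_1,\dots,y_m)$, define
\[
Q(y):=\sum_Jy_{j_1}\cdots y_{j_p},\qquad
\Phi_J(y):=\frac{y_{j_1}\cdots y_{j_p}}{Q(y)},\qquad
\varphi_J:=\partial_{j_1}\cdots\partial_{j_p}\Phi_J .
\]
With $X=(X_1,\dots,X_m)$, the estimator is
\begin{equation}
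\label{e:hhat}
\widehat h_{\e}(\Lambda):=\sum_J\delta_{1j_1}\cdots\delta_{pj_p}\,\varphi_J(X).
\end{equation}
It vanishes unless every pair in the list has a capture, so it can be computed from the observed histories. Let $L_{\e}$ be $b$ plus the total hazard of the pairs that share an animal or a trap with a member of $\e$, including the members themselves.

\begin{thm}
\label{t:identity}
Consider a multi-catch or single-catch survey with any fixed layout and any nonnegative hazards $h_e$, in which Assumption~\ref{a:ph} holds.
\begin{enumerate}
\item[(i)] If $m>p$, then $\E\,\widehat h_{\e}(\Lambda)=h_{e_1}\cdots h_{e_p}$.
\item[(ii)] If $m>2p$, then for any weights $w_{\e}$ and any finite family of lists of length $p$ in which each pair belongs to at most $d$ lists,
\[
\Var\sum_{\e}w_{\e}\widehat h_{\e}(\Lambda)\le a_m\,d\sum_{\e}w_{\e}^2L_{\e}^{4p},
\]
where $a_m$ depends only on $m$.
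\end{enumerate}
\end{thm}

For a single pair, with total exposure $T=\sum_jX_j$, the estimator is
\[
\widehat h_e=\sum_j\delta_{1j}\,\frac{T-X_j}{T^2}.
\]
If every occasion ends in a capture of the pair, this is the textbook estimator $(m-1)/T$ of an exponential rate. The theorem says that it stays unbiased under the censoring caused by all other animals and traps. The reason is that, given the other occasions, the $j$th term has compensator $h_eX_j/T$, and these compensators add up to $h_e$.

\subsection{Capture-recapture surveys}
\label{s:scr}

Under the design of Assumption~\ref{a:design}, define
\[
\widehat S_1(\Lambda):=\sum_i\sum_{k:\,x_k\in W}\widehat h_{(i,k)}(\Lambda),\qquad
\widehat S_2(\Lambda):=\sum_i\sum_{k:\,x_k\in W}\sum_{k'\ne k}w_{kk'}\,\widehat h_{((i,k),(i,k'))}(\Lambda).
\]
If $m\ge3$, Theorem~\ref{t:identity} and \eqref{e:design} show that their means are exactly
\begin{equation}
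\label{e:mu}
\mu_1=\alpha N_W,\qquad \mu_2=\alpha^2N_W .
\end{equation}
Hence $N_W=\mu_1^2/\mu_2$. This is a ratio of Lincoln--Petersen type, in which different traps play the part of different samples.

It remains to estimate the clock. Consider the continuous-time Markov chain whose states are the observed capture times. It jumps from $t$ to $u$ at rate $1/K$ if the two times lie in different occasions and the pair captured at $u$ was at risk at $t$. Let $\widehat\Lambda$ be any stationary distribution of this chain.

To motivate this choice, note that the expected jump rate from $t$ into $\d u$ is $\kappa(t,u)\,\d\Lambda(u)$, where
\begin{equation}
\label{e:kappa}
\kappa(t,u):=K^{-1}\,\E\sum_eh_eY_e(t)Y_e(u)
\end{equation}
for $t,u$ in different occasions, and $\kappa:=0$ otherwise. Since $\kappa$ is symmetric, $\Lambda$ satisfies detailed balance whatever the hazards are. Stationary distributions are used in a similar way for paired comparisons by \citet{negahban17}.

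Our abundance estimator, which has no tuning parameters, is
\[
\widehat N:=\widehat S_1(\widehat\Lambda)^2\big/\widehat S_2(\widehat\Lambda).
\]
Here and below, an estimator is set to zero when its formula is undefined.

\begin{thm}
\label{t:main}
Consider a proximity, multi-catch, or single-catch survey with $m\ge5$, in which Assumptions~\ref{a:ph}--\ref{a:size} hold. There are numbers $\sigma_K$, which for large $K$ lie between positive constants depending only on $(b,R,m)$, such that
\[
\frac{\widehat N-N_W}{\sigma_K\sqrt K}\longrightarrow\mathcal N(0,1)\quad\text{in distribution},
\]
uniformly over populations, regions, and clocks satisfying the assumptions. The rate is optimal: no estimator has error $o_P(\sqrt K)$ uniformly over a given such population and its subpopulations that retain at least half of $N_W$.
\end{thm}

Thus the relative error has order $N_W^{-1/2}$, although there is one unknown function for every animal and each animal is caught at most $m$ times.

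\subsection{Removal surveys}
\label{s:removal}

Without recaptures, $\widehat S_2$ is unavailable. However, a trap catches fewer animals when a neighboring site holds a trap, because the neighbor takes some of them first. Early in the survey, this loss measures the overlap that recaptures would have measured. Since the neighbor is present at random, the loss is not confounded with local density.

For $0\le t\le\tau_1$, define the total catch and a contrast,
\[
\widehat F(t):=\frac1K\sum_{k:\,x_k\in W}C_{\bullet k}(t),\qquad
\widehat\Gamma(t):=\frac1K\sum_{k:\,x_k\in W}v_kC_{\bullet k}(t),\qquad
v_k:=\sum_{\substack{k'\ne k\\ \|x_{k'}-x_k\|\le2R}}w_{kk'}(1-2B_{k'}).
\]
We show that their means $F$ and $\Gamma$ satisfy $\Gamma=\gamma(F)$ near time zero, where $\gamma$ is analytic and
\[
\gamma''(0)=K/N_W .
\]
Abundance is therefore determined by the initial curvature of one catch curve plotted against another. The clock plays no part in this plot.

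Let $\widehat\gamma$ be a polynomial of degree at most $\lceil\log K\rceil$ that minimizes the maximum of $|\widehat\Gamma(t)-\widehat\gamma(\widehat F(t))|$ over the times with $\widehat F(t)\le(\log K)^{-2}$. Let $\widehat t$ be the first time at which $\widehat F\ge K^{-1/5}$. Define
\[
\widetilde N_1:=\frac{K}{\widehat\gamma''(0)},\qquad
\widetilde N_2:=\frac{K\widehat F(\widehat t)^2}{2\widehat\Gamma(\widehat t)} .
\]
Neither estimator uses the identities of the animals.

\begin{thm}
\label{t:removal}
Consider the first occasion of a removal, single-catch, or multi-catch survey. There is a constant $a=a(b,R,m)$ such that each of the following holds with probability at least $1-1/K$, for all $K$ exceeding a bound that depends only on $(b,R,m)$.
\begin{enumerate}
\item[(i)] If Assumptions~\ref{a:ph}--\ref{a:size} hold, then $|\widetilde N_1/N_W-1|\le(\log K)^aK^{-1/2}$.
\item[(ii)] Suppose they hold with $h_i(x)$ replaced by a measurable $h_i(t,x)$, where each $h_i(t,\cdot)$ satisfies Assumption~\ref{a:range} with the same $s_i$ and $\alpha$. If $W$ contains the disc of radius $R$ about every $s_i$, then $|\widetilde N_2/N-1|\le(\log K)^aK^{-1/5}$.
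\end{enumerate}
\end{thm}

\citet[Proposition~2]{baer26} identify abundance in a removal survey from the factor $(N-1)/N$ by which the intensity drops at the first capture. That argument uses independent and identically distributed activity centers and gives no rate. Part (i) shows that a single survey suffices for nearly the parametric rate, with no distributional assumption on the activity centers.

Part (ii) allows movement. For example, take $h_i(t,x)=g\{x-z_i(t)\}$ for a bounded kernel $g$ of bounded support, where $z_i(t)$ is the position of animal $i$ within a bounded home range. By conditioning, the paths may be random and arbitrarily dependent, provided that they do not respond to the traps or to captures.

\subsection{Surveys without capture times}
\label{s:notimes}

Most trapping surveys record only which traps made a capture on each occasion, and which captures were of the same animal. We call these the \emph{untimed data}. The next result shows that they support no counterpart of Theorems~\ref{t:main} and~\ref{t:removal} when traps close.

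\begin{thm}
\label{t:notimes}
Consider a single-catch or removal survey under Assumption~\ref{a:ph}, with any fixed $m$, a known clock giving mass $1/m$ to each occasion, and the known detection function $h_i(x)=1\{\|x-s_i\|\le R\}$. Let $W$ be a square of area between $K/2$ and $K$. Let the layout be chosen independently of the population, with at most $r_0$ traps in any disc of radius $R$.

For every $\rho>1$ there are a constant $b=b(m,R,r_0,\rho)$ and two sequences of random populations such that:
\begin{enumerate}
\item[(i)] both satisfy Assumptions~\ref{a:range} and~\ref{a:size} for large $K$;
\item[(ii)] their untimed data have exactly the same distribution;
\item[(iii)] their abundances are $\{1+o_P(1)\}n_{0,K}$ and $\{1+o_P(1)\}n_{1,K}$, for deterministic sequences with $n_{1,K}\ge\rho\,n_{0,K}$.
\end{enumerate}
Hence no estimator based on the untimed data is consistent, in relative error, over this class.
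\end{thm}

The layouts covered include the design of Assumption~\ref{a:design} and every regular grid.

\section{Discussion}
\label{s:discussion}

\citet{baer26} showed that capture times make the likelihood tractable for traps that close. Our results give a second reason to record them. Under the assumptions above, they make the difference between estimation at, or nearly at, the parametric rate and the absence of any generally consistent estimator.

Random placement is used to relate hazards to abundance. It cannot simply be dropped: on a fixed layout, one can add animals whose hazards vanish at every trap without changing the data. Theorem~\ref{t:identity}, however, applies to existing grids. When the clock is known, $\sum_i\widehat h_{ik}$ is an unbiased estimate of the total hazard at trap $k$, however saturated the traps are. If catchabilities $\alpha_i$ differ and $u_i=\alpha_i^{-1}\int_Wh_i$, then $\mu_1^2/\mu_2=(\sum_i\alpha_iu_i)^2/\sum_i\alpha_i^2u_i$. By the Cauchy--Schwarz inequality, this is a lower bound on the abundance $\sum_iu_i$.

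Several matters remain open. We have not studied finite-sample performance. The logarithmic factors in Theorem~\ref{t:removal} are not optimized and may be large at practical survey sizes. Theorem~\ref{t:main} justifies Student intervals from independent repetitions of a survey, but we have not given a variance estimator for a single survey. Finally, we do not claim that $\widehat N$ is efficient, that five occasions are necessary, or that the exponent $1/5$ is optimal.

\appendix
\section{Proofs}

The estimators depend on time only through $\Lambda$ and through the order of the captures and resets. We therefore change the time scale so that $\tau=1$ and $\Lambda(t)=t$. Given the layout, the processes $M_e(t)=C_e(t)-\int_0^th_eY_e(u)\,\d u$ are orthogonal square-integrable martingales with predictable variations $\int_0^th_eY_e(u)\,\d u$. In multi-catch and single-catch surveys, the occasions are independent given the layout.

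We write $\lesssim$ for an inequality up to a constant depending only on $(b,R,m)$. The symbol $\ell$ denotes a power of $\log K$ whose exponent depends only on $(b,R,m)$ and may increase from line to line. We take $K$ large. All bounds, including $O_P$ and $o_P$ terms, are uniform under the assumptions.

Under Assumptions~\ref{a:range}--\ref{a:size}, each animal can reach $\lesssim1$ sites, and
\begin{equation}
\label{e:crowd}
\max_c\nu_c\lesssim\log K,\qquad \sum_c\nu_c^q\lesssim K\quad\text{for each fixed }q .
\end{equation}
Consequently $N_W$, $\mu_1$, and $\mu_2$ have exact order $K$.

\subsection{Proof of Theorem~\ref{t:identity}}

\begin{lem}
\label{l:moments}
In a multi-catch or single-catch survey, condition on the layout. Let $X$ be the exposure vector of a list $\e$ of length $p<m$, and let $L=L_{\e}$. The following hold with constants depending only on $m$.
\begin{enumerate}
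\item[(a)] On $(0,1]^m$, $|\partial_{j_1}\cdots\partial_{j_r}\Phi_J|\lesssim1/Q$ for $0\le r\le p$. Also $\E\,Q(X)^{-q}\lesssim L^{pq}$ for $q\in\{1,2\}$ with $q<m/p$.
\item[(b)] Let $p\le2$ and $m\ge5$. For $y\in(0,1]^m$ with two largest coordinates $y_{(1)}\ge y_{(2)}$, put $\Xi_r(y)=y_{(1)}^{-1}y_{(2)}^{-1-r}$. For $r\le2$, the derivatives of $\varphi_J$ of order $r$ have modulus $\lesssim\Xi_r(y)$ at every $y'\in[0,\infty)^m$ with $\|y'-y\|_\infty\le y_{(2)}/2$. Moreover,
\[
\|\Xi_0(X)\|_{9/4}+\|\Xi_1(X)\|_{3/2}+\|\Xi_2(X)\|_1\lesssim L^4,\qquad
\Pr(X_{(2)}\le u)\lesssim(Lu)^4 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The polynomial $Q$ is multilinear with nonnegative coefficients. For a set $\beta$ of coordinates, $y^\beta\partial^\beta Q$ is therefore a sum of some of the monomials of $Q$. By the product rule, $\partial_{j_1}\cdots\partial_{j_r}\Phi_J$ is $y_{j_{r+1}}\cdots y_{j_p}$ times a fixed linear combination of terms
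\begin{equation}
\label{e:terms}
Q_1\cdots Q_n/Q^{n+1},
\end{equation}
where each $Q_s$ is such a partial sum. This gives the first claim in (a).

Next, $\Pr(X_j\le u)\le Lu$. This is trivial if $u\ge1/b$. Otherwise, $X_j\le u$ requires a potential capture of one of the pairs counted in $L$ during the first $u$ time units of the occasion. The $X_j$ are independent, so $X$ stochastically dominates $U/L$, with $U$ uniform on $(0,1]^m$. The inequality of arithmetic and geometric means gives $Q(y)\gtrsim(y_1\cdots y_m)^{p/m}$, which completes (a).

For (b), the two largest coordinates of $y'$ are at least half those of $y$. If $p=1$, derivatives of $\varphi_J$ of order $r$ have modulus $\lesssim(\sum_jy'_j)^{-1-r}\lesssim\Xi_r(y)$. If $p=2$, then $Q(y')\ge2y'_{(1)}y'_{(2)}$, so derivatives of order $r$ of $Q$ and of each $Q_s$ are $\lesssim Q(y')/(y'_{(2)})^r$. Differentiating \eqref{e:terms} gives the stated bound.

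The function $\Xi_r$ is decreasing in each coordinate and homogeneous of degree $-2-r$. The two largest coordinates $v>u$ of $U$ have density $\lesssim u^3$, and
\[
\int_0^1\!\int_0^vv^{-q}u^{3-q(1+r)}\,\d u\,\d v<\infty
\qquad\text{for }(r,q)=(0,\tfrac94),\ (1,\tfrac32),\ (2,1).
\]
Finally, $X_{(2)}\le u$ requires $m-1\ge4$ coordinates to be at most $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:identity}]
For $0\le r\le p$, put
\[
D_{J,r}=\prod_{s\le r}\delta_{sj_s}\prod_{s>r}h_{e_s}\cdot\partial_{j_1}\cdots\partial_{j_r}\Phi_J(X).
\]
Then $\sum_JD_{J,p}=\widehat h_{\e}$. Since $\sum_J\Phi_J=1$, also $\sum_JD_{J,0}=\prod_sh_{e_s}$. By Lemma~\ref{l:moments}(a), $|D_{J,r}|\lesssim L^p/Q(X)$. So $D_{J,r}$ is integrable if $m>p$, and $\E D_{J,r}^2\lesssim L^{4p}$ if $m>2p$.

Fix $r\ge1$ and condition on all occasions except $j=j_r$. Let $\psi$ be
\[
\prod_{s<r}\delta_{sj_s}\prod_{s>r}h_{e_s}\cdot\partial_{j_1}\cdots\partial_{j_{r-1}}\Phi_J,
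\]
viewed as a function of the $j$th coordinate. The other $m-1\ge p$ exposures are almost surely positive, so $\psi$ is smooth on $[0,\infty)$. Also $\psi(0)=0$, because $\Phi_J$ vanishes when $y_j=0$. Within $I_j$, the process $Y_{\e}$ equals one exactly on $(\tau_{j-1},\tau_{j-1}+X_j]$. Hence
\[
D_{J,r}-D_{J,r-1}=\delta_{rj}\psi'(X_j)-h_{e_r}\psi(X_j)
=\int_{I_j}\psi'(t-\tau_{j-1})Y_{\e}(t)\,\d M_{e_r}(t).
\]
Under the conditioning, the integrand is bounded and predictable, so the integral has mean zero. Summing over $r$ and $J$ proves (i).

For fixed $(J,r)$, lists with different $r$th pairs give integrals against orthogonal martingales, so their differences $D_{J,r}-D_{J,r-1}$ are uncorrelated. At most $d$ lists have the same $r$th pair. The weighted sum of these differences therefore has variance $\lesssim d\sum_{\e}w_{\e}^2L_{\e}^{4p}$. Minkowski's inequality over the finitely many $(J,r)$ proves (ii).
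\end{proof}

\subsection{Sums of local variables}

Call $V_c$ \emph{local} if it is a function of the sites within distance $2R$ of cell $c$, their indicators $B_k$, and the captures made at them. In the next lemma, a bound on $V_c$ must also hold when the potential captures in any set of distant cells are deleted. This is true of every bound we use, since deletion only lowers hazards.

\begin{lem}
\label{l:local}
Consider any of the surveys under Assumptions~\ref{a:ph}--\ref{a:size}, allowing time-dependent hazards as in Theorem~\ref{t:removal}(ii). Let $S=\sum_cV_c$, with each $V_c$ local.
\begin{enumerate}
\item[(a)] If $0\le V_c\le\ell$, then $|S-\E S|\le\ell(1+\sqrt{\E S})$ with probability at least $1-K^{-10}$.
\item[(b)] If $\|V_c\|_{3/2}\le\ell$, then $\E|S-\E S|\le\ell K^{2/3}$.
\item[(c)] If $\|V_c\|_{9/4}\le\ell$ and $\Var S\lesssim K$, then the L\'evy distance between the law of $(S-\E S)/\sqrt K$ and $\mathcal N(0,\Var S/K)$ tends to zero.
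\end{enumerate}
\end{lem}

\begin{proof}
We use a localization familiar from random sequential adsorption \citep{penrose02}. A \emph{chain} is a sequence of potential captures with decreasing times, in which consecutive traps are at most $2R$ apart. A potential capture can be blocked only by an earlier one with the same animal or trap. Its fate is therefore determined by the chains that start from it.

By \eqref{e:crowd}, the total hazard at the traps within $2R$ of any cell is at most some $\lambda\lesssim\log K$. For $n=\lceil\log^2K\rceil$, the expected number of chains of length $n$ is at most $K\lambda^n/n!\le Ke^{-n}$.

Let $V_c^*$ be $V_c$ recomputed after deleting the potential captures in cells farther than $2R(n+1)$ from $c$, and let $S^*=\sum_cV_c^*$. Then $V_c^*=V_c$ for every $c$, except on an event of probability at most $K^{1-\log K}$. By H\"older's inequality, $S-S^*\to0$ in $L^1$ in cases (a) and (b), and in $L^2$ in case (c). It thus suffices to treat $S^*$.

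The sites, indicators, and potential captures of different cells are independent. So the $V_c^*$ have a dependency graph of maximal degree $D\lesssim\log^4K$, and they split into $D+1$ classes of independent variables. Bernstein's inequality in each class, with $\Var V_c^*\le\ell\,\E V_c^*$, gives (a). Part (b) follows by applying in each class the inequality $\E|\sum\xi_c|^{3/2}\le2\sum\E|\xi_c|^{3/2}$ for independent centered variables \citep{bahr65}.

For (c) we use Theorem~2.7 of \citet{chen04}. Suppose that $K$ centered variables have a dependency graph of maximal degree $D$, have $q$-norms at most $\theta$ for some $2<q\le3$, and have a sum of variance one. Then that sum is within $75D^{5(q-1)}K\theta^q$ of $\mathcal N(0,1)$ in Kolmogorov distance. Fix $\epsilon>0$. If $\Var S^*\ge\epsilon K$, the bound with $q=9/4$ is at most $\epsilon^{-9/8}\ell K^{-1/8}\to0$. If $\Var S^*<\epsilon K$, Chebyshev's inequality puts both laws within L\'evy distance $\epsilon^{1/3}$ of the point mass at zero. Now let $\epsilon\to0$.
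\end{proof}

\subsection{The estimated clock}

Let $\|g\|_V$ be the supremum norm plus the total variation of a function $g$ on $(0,1]$. By writing $g$ as a difference of monotone functions and integrating over level sets, we have
\begin{equation}
\label{e:bv}
\Bigl|\int_Ig\,\d\zeta\Bigr|\lesssim\{|g(t_I)|+\mathrm{var}_I(g)\}\sup_{I'\subset I}|\zeta(I')|
\end{equation}
for any finite signed measure $\zeta$, interval $I$, and point $t_I\in I$. Here $\mathrm{var}_I$ is the variation on $I$, and the supremum is over intervals. Put $\eta=K^{-1/6}$, and divide the occasions into $\lesssim1/\eta$ intervals of length at most $\eta$, called \emph{blocks}.

For $t\in I_j$, define $\widehat\kappa(t,I)=K^{-1}\sum_eY_e(t)\int_{I\setminus I_j}\d C_e$, and put
\[
\widehat{\mathcal L}f(t)=\int\{f(u)-f(t)\}\,\widehat\kappa(t,\d u),\qquad
\mathcal Lf(t)=\int\{f(u)-f(t)\}\,\kappa(t,u)\,\d u .
\]
Conditional independence of the occasions gives $\E\,\widehat\kappa(t,I)=\int_I\kappa(t,u)\,\d u$, with $\kappa$ as in \eqref{e:kappa}. For bounded $f$, stationarity gives $\int\widehat{\mathcal L}f\,\d\widehat\Lambda=0$, and symmetry gives $\int\mathcal Lf\,\d t=0$.

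\begin{lem}
\label{l:clock}
Under the conditions of Theorem~\ref{t:main}, let $\Delta=\widehat\Lambda-\Lambda$. There is a deterministic map $g\mapsto f_g$ with $\|f_g\|_V\lesssim\|g\|_V$ such that, with probability tending to one, the following hold for all intervals $I$ and all $g$ of bounded variation:
\begin{enumerate}
\item[(a)] $|\Delta(I)|\le\ell K^{-1/2}$, and $|\Delta(I)|\le\ell K^{-7/12}$ if $|I|\le\eta$;
\item[(b)] $\bigl|\int g\,\d\Delta-\int\widehat{\mathcal L}f_g\,\d t\bigr|\le\ell K^{-7/12}\|g\|_V$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: inverting $\mathcal L$.}
Given the layout, pair $e$ is at risk throughout the survey with probability at least $e^{-L_e}$. We have $\E\sum_eh_e\ge\mu_1\gtrsim K$ and, by \eqref{e:crowd}, $\E\sum_eh_eL_e\lesssim K$. Jensen's inequality then gives $1\lesssim\kappa(t,u)\lesssim1$ for $t,u$ in different occasions.

Let $\omega(t)=\int\kappa(t,u)\,\d u$, and let $\mathcal P$ be the Markov operator with density $\kappa(t,u)/\omega(t)$. Since $\kappa(\cdot,u)$ is monotone on each occasion, $\|1/\omega\|_V\lesssim1$ and $\|\mathcal P\phi\|_V\lesssim\int|\phi|$. The operator $\mathcal P$ is reversible for $\omega(t)\,\d t$. Since $m\ge3$, the density of $\mathcal P^2$ is bounded below, so $\mathcal P^2$ contracts oscillations by a fixed factor.

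Put $g_0=g-\int g$. The function $g_0/\omega$ has mean zero for $\omega(t)\,\d t$, so the series $f_g=\sum_{n\ge0}\mathcal P^n(g_0/\omega)$ converges geometrically. It satisfies
\begin{equation}
\label{e:poisson}
-\mathcal Lf_g=g_0,\qquad \|f_g-g/\omega\|_V\lesssim\int|g| .
\end{equation}
Let $Z=\widehat\kappa-\E\,\widehat\kappa$ and
\[
z_g(t)=(\widehat{\mathcal L}-\mathcal L)f_g(t)=\int f_g(u)\,Z(t,\d u)-f_g(t)\,Z(t,(0,1]).
\]
Then
\begin{equation}
\label{e:delta}
\int g\,\d\Delta=\int g_0\,\d\widehat\Lambda=\int z_g\,\d\widehat\Lambda .
\end{equation}

\emph{Step 2: bounds on $Z$.}
For $s<t$ in one occasion, $K\widehat\kappa(t,I)$ and $K\{\widehat\kappa(s,I)-\widehat\kappa(t,I)\}$ are sums of local variables with values in $[0,m\nu_c]$. Their means are at most $\ell K|I|$ and $\ell K(t-s)$, respectively.

Apply Lemma~\ref{l:local}(a) with $s$, $t$, and the endpoints of $I$ on a grid of $O(K)$ points of mesh at most $1/K$, including the ends of the occasions as one-sided limits. Monotonicity in $t$ and $I$ extends the bounds off the grid at a cost of $\ell/K$. Since $(\eta/K)^{1/2}=K^{-7/12}$, with probability tending to one we have, simultaneously,
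\begin{align*}
|Z(t,I)|&\le\ell K^{-1/2}&&\text{for all $t$ and $I$},\\
|Z(t,I)|&\le\ell K^{-7/12}&&\text{if }|I|\le\eta,\\
|Z(t,I)-Z(s,I)|&\le\ell K^{-7/12}&&\text{if $s$ and $t$ lie in one block}.
\end{align*}

\emph{Step 3: conclusion.}
On this event, \eqref{e:bv} gives $\sup|z_g|\le\ell K^{-1/2}\|g\|_V$. Taking $g=1_I$ in \eqref{e:delta} proves the first bound in (a). If $|I|\le\eta$, then \eqref{e:poisson} gives
\[
|z_{1_I}(t)|\le\ell K^{-7/12}+\ell K^{-1/2}\{1_I(t)+\eta\}.
\]
Since $\widehat\Lambda(I)\le\eta+\ell K^{-1/2}\le2\eta$, the second bound follows.

For (b), let $\|g\|_V=1$. Because $\int z_g\,\d t=\int\widehat{\mathcal L}f_g\,\d t$, we must bound $\int z_g\,\d\Delta$. On a block $I$, the oscillation of $z_g$ is at most $\ell K^{-7/12}+\ell K^{-1/2}\mathrm{var}_I(f_g)$, and $\widehat\Lambda(I)+|I|\le3\eta$. Replacing $z_g$ by one of its values on each block gives
\[
\Bigl|\int z_g\,\d\Delta\Bigr|\le\ell\bigl(\eta^{-1}K^{-1}+K^{-7/12}+\eta K^{-1/2}\bigr)\le\ell K^{-7/12}.\qedhere
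\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Write $\widehat S_p=\sum_{\e}w_{\e}\widehat h_{\e}$ for $p=1,2$, keeping only lists whose pairs have positive hazards. Assign each list to the cell of its first trap. Cell $c$ has $\lesssim\nu_c$ lists, and their exposure vectors $X^{\e}$ and indicators $\delta^{\e}_{rj}$ are local at $c$. Each pair belongs to $\lesssim1$ lists. By \eqref{e:crowd}, for every layout,
\begin{equation}
\label{e:L}
\max_{\e}L_{\e}\le\ell,\qquad\sum_{\e}L_{\e}^8\lesssim K .
\end{equation}

\emph{Step 1: the effect of estimating the clock.}
Replacing $\Lambda$ by $\widehat\Lambda$ changes $X_j^{\e}$ by $\int_{I_j}Y_{\e}\,\d\Delta$. On the event of Lemma~\ref{l:clock}, this has modulus at most $\ell K^{-1/2}$. By Lemma~\ref{l:moments}(b), the probability that some list has $X^{\e}_{(2)}$ smaller than twice this bound is at most $\ell/K$. Taylor's theorem therefore gives
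\[
\widehat S_p(\widehat\Lambda)=\widehat S_p(\Lambda)+\int G_p\,\d\Delta+O_P(\ell),
\]
where, for $t\in I_j$,
\[
G_p(t)=\sum_{\e}w_{\e}Y_{\e}(t)\sum_J\delta^{\e}_{1j_1}\cdots\delta^{\e}_{pj_p}\,\partial_j\varphi_J(X^{\e}).
\]
Indeed, the remainder is at most $\ell K^{-1}\sum_{\e}\Xi_2(X^{\e})$, and this sum has mean $\lesssim K$.

Let $g_p=\E G_p$. Lemma~\ref{l:moments}(b) and \eqref{e:L} give $\|g_p\|_V\le\E\|G_p\|_V\lesssim K$. Lemma~\ref{l:local}(b) gives $\E|G_p(t)-g_p(t)|\le\ell K^{2/3}$ for each $t$. Applying \eqref{e:bv} on each block and using Lemma~\ref{l:clock}(a), we get
\[
\int(G_p-g_p)\,\d\Delta=\ell K^{-7/12}\,O_P(\eta^{-1}\ell K^{2/3}+K)=O_P(\ell K^{5/12}).
\]
By Lemma~\ref{l:clock}(b), with $f_p=f_{g_p}$,
\begin{equation}
\label{e:linear}
\widehat S_p(\widehat\Lambda)=\Theta_p+O_P(\ell K^{5/12}),\qquad
\Theta_p:=\widehat S_p(\Lambda)+\int\widehat{\mathcal L}f_p\,\d t .
\end{equation}

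\emph{Step 2: moments of $\Theta_p$.}
By Theorem~\ref{t:identity} and \eqref{e:L}, the variance of $\widehat S_p(\Lambda)$ given the layout is $\lesssim K$. Its conditional mean is a sum over cells of terms of size $\lesssim\nu_c$, with a bounded range of dependence. That sum has mean $\mu_p$ by \eqref{e:design}, and variance $\lesssim\sum_c\nu_c^2\lesssim K$.

For the second part of $\Theta_p$, we have
\[
\int\widehat{\mathcal L}f_p\,\d t=\sum_j\sum_e\int_{I_j}\Bigl[\frac1K\int_{t\notin I_j}\{f_p(u)-f_p(t)\}Y_e(t)\,\d t\Bigr]\d M_e(u).
\]
Here $\d C_e$ has been replaced by $\d M_e$, because the compensator terms are antisymmetric in $(t,u)$ and sum to zero. Given the layout and the occasions other than $j$, the bracket is deterministic. Its modulus is $\lesssim1$, since $\|f_p\|_V\lesssim K$. Each of the $m$ outer terms therefore has mean zero and variance $\lesssim\E\sum_eh_e\lesssim K$.

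Thus $\E\Theta_p=\mu_p$ and $\Var\Theta_p\lesssim K$. Also, $\Theta_p$ is a sum of local variables with $9/4$-norms at most $\ell$. This follows from Lemma~\ref{l:moments}(b) for the first part, and from the bound $m\nu_c$ on the number of captures in cell $c$ for the second.

\emph{Step 3: normal approximation.}
Expanding the ratio and using \eqref{e:mu} and \eqref{e:linear},
\[
\widehat N-N_W=2\alpha^{-1}(\Theta_1-\mu_1)-\alpha^{-2}(\Theta_2-\mu_2)+o_P(\sqrt K).
\]
Let $K\sigma_K^2$ be the variance of the linear part, so that $\sigma_K\lesssim1$. By Lemma~\ref{l:local}(c), the L\'evy distance between the law of $(\widehat N-N_W)/\sqrt K$ and $\mathcal N(0,\sigma_K^2)$ tends to zero uniformly.

\emph{Step 4: optimality and nondegeneracy.}
Delete each animal independently with probability $\theta=\epsilon K^{-1/2}$. Given the layout, the potential captures of animal $i$ have a law $P_i$ that gives probability $p_i\gtrsim1$ to the empty record. Deletion replaces $P_i$ by $(1-\theta)P_i+\theta\delta_\emptyset$, whose chi-squared divergence from $P_i$ is $\theta^2(1/p_i-1)$.

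The records of different animals are independent, and only $\lesssim K$ animals can reach a cell. The divergence between the joint laws is therefore $e^{O(\epsilon^2)}-1$. Fix $\epsilon$ so small that the laws of the data, with and without deletion, are within $1/10$ in total variation.

Let $N_W'$ be the abundance after deletion, and put $a_K=\theta N_W/4\gtrsim\sqrt K$. The difference $N_W-N_W'$ has mean $4a_K$ and variance at most $4a_K$. Hence $N_W/2\le N_W'\le N_W-2a_K$ with probability tending to one.

Suppose that an estimator has error $o_P(\sqrt K)$ for the original population, along some subsequence. After deletion, it exceeds $N_W-a_K$, and hence $N_W'+a_K$, with probability at least $9/10-o(1)$. This proves optimality.

If $\sigma_K\to0$ along some sequence of populations, the same conclusion applies to $\widehat N$. But subpopulations with $N_W'\ge N_W/2$ satisfy the assumptions with $2b$ in place of $b$. Step~3 then gives $\Pr(\widehat N>N_W'+a_K)\le1/2+o(1)$, a contradiction. Thus $\sigma_K\gtrsim1$, and Step~3 yields the stated limit. \qed

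\subsection{Proof of Theorem~\ref{t:removal}}

\emph{Step 1: the mean curves.}
In this step hazards may depend on time. Write $e'\sim e$ if a capture of $e'$ blocks $e$. This means that the pairs share an animal or, for traps that close, an animal or a trap.

Consider $e=(i,k)$ with $\|x_k-s_i\|\le R$. Let $n_1$ count the potential captures before time $u$ of pairs $e'\sim e$. Let $n_2\ge n_1$ count those at all traps within $4R$ of $x_k$. If $n_2\le1$, then $Y_e(u)=1-n_1$, because a lone potential capture of such a pair cannot itself be blocked. Hence $|Y_e(u)-1+n_1|\le n_2(n_2-1)$ in all cases. Given the layout, $n_2$ is Poisson with mean at most $\ell u$, so
\[
\E\{C_e(t)\mid\text{layout}\}=\int_0^th_e(u)\Bigl\{1-\int_0^u\sum_{e'\sim e}h_{e'}(s)\,\d s+O(\ell u^2)\Bigr\}\d u .
\]

Multiply by $v_k$, which is bounded, and average over the $B_{k'}$ with $k'\ne k$. Terms that involve none of these indicators vanish. Apart from the error term, this leaves the pairs $e'=(i,k')$, whose hazards are $B_{k'}h_i(s,x_{k'})$. When such a hazard is nonzero, $\|x_{k'}-x_k\|\le2R$. For those sites, $v_kB_{k'}$ has average $-w_{kk'}/2$, which is also the average of $-w_{kk'}B_{k'}$.

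Now apply \eqref{e:design}. In both parts of the theorem, $\int h_i(s,\cdot)=\alpha$ and $\sum_i\int_Wh_i(u,\cdot)=\alpha N_W$, with $N_W=N$ in part (ii). We obtain
\begin{equation}
\label{e:curves}
F(t)=\frac{\alpha N_W}K\,t+O(\ell t^2),\qquad
\Gamma(t)=\frac{\alpha^2N_W}{2K}\,t^2+O(\ell t^3).
\end{equation}

Split $v_k$ into its positive and negative parts. Lemma~\ref{l:local}(a) on a grid of mesh $1/K$, together with monotonicity in $t$, shows that with probability at least $1-1/K$,
\begin{equation}
\label{e:noise}
|\widehat F(t)-F(t)|+|\widehat\Gamma(t)-\Gamma(t)|\le\ell\bigl(\sqrt{t/K}+1/K\bigr)\qquad\text{for all }t\le\tau_1 .
\end{equation}
We work on this event.

\emph{Step 2: part (ii).}
By \eqref{e:curves} and \eqref{e:noise}, $\widehat F(t)=\{1+o(1)\}\alpha Nt/K$ uniformly for $K^{-1/4}\le t\le K^{-1/6}$. So $\widehat t$ has exact order $K^{-1/5}$. At that time, both curves equal their leading terms in \eqref{e:curves} up to a relative error of at most
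\[
\ell\{\widehat t+(K\widehat t^{\,3})^{-1/2}\}\le\ell K^{-1/5}.
\]
Substituting the leading terms into $\widetilde N_2$ gives exactly $N$, which proves (ii).

\emph{Step 3: analyticity.}
Now let the hazards be constant in time. We use a power series of the kind employed for sequential adsorption \citep[see][]{evans93}. Given the layout, the first occasion is a finite Markov chain, with generator $\mathcal G$ say.

Identify a pair with the set consisting of its animal and, if traps close, its trap. For a set $U$ of such objects, let $Y_U$ indicate that none of them has had a capture. Then
\[
\mathcal GY_U=-\sum_{e':\,e'\cap U\ne\emptyset}h_{e'}Y_{U\cup e'} .
\]
Each animal or trap has total hazard at most $\lambda$, where $\lambda$ is a fixed multiple of $\log K$. Also $|U\cup e'|\le|U|+1$ in this sum. By induction, $|\mathcal G^nY_e|\le(n+1)!\,\lambda^n$. The coefficient of $t^{n+1}$ in $\E\{C_e(t)\mid\text{layout}\}$ thus has modulus at most $h_e\lambda^n$.

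Averaging over layouts gives, for $0\le t\le t_0:=1/(8\lambda)$,
\[
F(t)=\sum_{n\ge1}F_nt^n,\qquad\Gamma(t)=\sum_{n\ge1}\Gamma_nt^n,\qquad
|F_n|\le F_1\lambda^{n-1},\qquad|\Gamma_n|\lesssim\lambda^{n-1}.
\]
Here $F_1=\alpha N_W/K$ has order one, and $t_0<\tau_1$ for large $K$. On the complex disc $|t|\le t_0$,
\[
|F'(t)/F_1-1|\le\sum_{n\ge2}n8^{1-n}<\tfrac12 .
\]
So $F$ is injective there, and $|F|\ge F_1t_0/2$ on the boundary. It follows that $\gamma=\Gamma\circ F^{-1}$ is analytic, with $|\gamma|\lesssim1$, on the disc of radius $F_1t_0/2\gtrsim1/\log K$. By \eqref{e:curves}, $\Gamma'(0)=0$ and
\[
\gamma''(0)=\Gamma''(0)/F'(0)^2=K/N_W .
\]

\emph{Step 4: part (i).}
Let $u_0=(\log K)^{-2}$ and $n=\lceil\log K\rceil$, and let $\gamma_n$ be the Taylor polynomial of $\gamma$ of degree $n$. On $[0,2u_0]$, Cauchy's estimates give $|\gamma'|\le\ell$ and $|\gamma-\gamma_n|\le\{O(1/\log K)\}^n\le1/K$.

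By \eqref{e:noise}, $\widehat F(t_0)>u_0$. Every $t$ with $\widehat F(t)\le u_0$ therefore has $t<t_0$ and $F(t)\le2u_0$, and so
\[
|\widehat\Gamma(t)-\gamma_n(\widehat F(t))|\le\ell K^{-1/2}.
\]
By its definition, $\widehat\gamma$ satisfies the same bound. Since $\widehat F$ rises in steps of $1/K$, the polynomial $q=\widehat\gamma-\gamma_n$ has modulus at most $\ell K^{-1/2}$ at every multiple of $1/K$ in $[0,u_0]$.

Markov's inequality for polynomials of degree at most $n$ states that $\sup|q'|\le2n^2u_0^{-1}\sup|q|$ on $[0,u_0]$. As $2n^2/(u_0K)\le1/2$, the supremum of $|q|$ is at most twice its maximum over those multiples. Two more applications of the inequality give $|q''(0)|\le\ell K^{-1/2}$. Since $\gamma_n''(0)=K/N_W$ has order one, (i) follows. \qed

\subsection{Proof of Theorem~\ref{t:notimes}}

Take a square lattice of spacing $3R$, and call a lattice point a \emph{den} if its disc of radius $R$ lies in $W$. The number $d_K$ of dens has exact order $K$. We place all activity centers at dens, with independent and identically distributed numbers of animals per den. No trap is within reach of two dens, so the dens produce independent data given the layout.

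Consider a den with $n\ge1$ animals and $r\le r_0$ traps within reach. Its untimed data consist of a subset of the $rm$ trap-occasions and a partition of that subset by animal. These patterns form a finite set that does not depend on $n$, and their probabilities depend only on $(n,r)$. Collect the probabilities for $r=0,\dots,r_0$ in a vector $P(n)$.

The vectors $P(n)$ form a bounded set in a finite-dimensional space. Choose a basis $P(n_1),\dots,P(n_s)$ of their span. Then, for every $n$,
\[
P(n)=\sum_{j=1}^s\beta_j(n)P(n_j),\qquad\sum_j|\beta_j(n)|\le A,
\]
where $A$ does not depend on $n$. The coordinate for $r=0$ always equals one, so $\sum_j\beta_j(n)=1$. Writing $\beta_j^\pm$ for the positive and negative parts of $\beta_j(n)$, define the probability distributions
\[
\pi_0=\frac{\sum_j\beta_j^+\delta_{n_j}}{\sum_j\beta_j^+},\qquad
\pi_1=\frac{\delta_n+\sum_j\beta_j^-\delta_{n_j}}{\sum_j\beta_j^+}.
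\]
They give the same average of the vectors $P(\cdot)$. Drawing the den sizes from $\pi_0$ or from $\pi_1$ therefore gives the same law of the untimed data for every layout, which is (ii).

The mean of $\pi_0$ is at most $\max_jn_j$, and the mean of $\pi_1$ is at least $n/A$. Fix $n\ge\rho A\max_jn_j$. The law of large numbers gives (iii). Both distributions have bounded support, so the $\nu_c$ are bounded, and $N_W\ge d_K$. This gives (i) for a sufficiently large $b$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Alvarez et al.(2021)]{alvarez21} Alvarez, F., Borovi\v{c}kov\'a, K., and Shimer, R. (2021). Consistent evidence on duration dependence of price changes. Working paper.
\bibitem[Andersen et al.(1993)]{andersen93} Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Baer et al.(2026)]{baer26} Baer, B. R., Borchers, D. L., and Distiller, G. (2026). Capture history analysis for spatial wildlife surveys with detection times. arXiv:2607.28455.
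\bibitem[Borchers and Efford(2008)]{borchers08} Borchers, D. L. and Efford, M. G. (2008). Spatially explicit maximum likelihood methods for capture-recapture studies. \emph{Biometrics}, 64:377--385.
\bibitem[Buckland et al.(2001)]{buckland01} Buckland, S. T., Anderson, D. R., Burnham, K. P., Laake, J. L., Borchers, D. L., and Thomas, L. (2001). \emph{Introduction to Distance Sampling}. Oxford University Press.
\bibitem[Chandler and Royle(2013)]{chandler13} Chandler, R. B. and Royle, J. A. (2013). Spatially explicit models for inference about density in unmarked or partially marked populations. \emph{Annals of Applied Statistics}, 7:936--954.
\bibitem[Chen and Shao(2004)]{chen04} Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Annals of Probability}, 32:1985--2028.
\bibitem[Distiller and Borchers(2015)]{distiller15} Distiller, G. and Borchers, D. L. (2015). A spatially explicit capture-recapture estimator for single-catch traps. \emph{Ecology and Evolution}, 5:5075--5087.
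\bibitem[Efford(2004)]{efford04} Efford, M. G. (2004). Density estimation in live-trapping studies. \emph{Oikos}, 106:598--610.
\bibitem[Efford(2019)]{efford19} Efford, M. G. (2019). Non-circular home ranges and the estimation of population density. \emph{Ecology}, 100:e02580.
\bibitem[Efford et al.(2009)]{efford09} Efford, M. G., Borchers, D. L., and Byrom, A. E. (2009). Density estimation by spatially explicit capture-recapture: likelihood-based methods. In \emph{Modeling Demographic Processes in Marked Populations}, pages 255--269. Springer.
\bibitem[Efford and Fletcher(2025)]{efford25} Efford, M. G. and Fletcher, D. (2025). Effect of spatial overdispersion on confidence intervals for population density estimated by spatial capture-recapture. \emph{Peer Community Journal}, 5:e70.
\bibitem[Efford and Mowat(2014)]{efford14} Efford, M. G. and Mowat, G. (2014). Compensatory heterogeneity in spatially explicit capture-recapture data. \emph{Ecology}, 95:1341--1348.
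\bibitem[Evans(1993)]{evans93} Evans, J. W. (1993). Random and cooperative sequential adsorption. \emph{Reviews of Modern Physics}, 65:1281--1329.
\bibitem[Honor\'e(1993)]{honore93} Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies}, 60:241--246.
\bibitem[Horowitz and Lee(2004)]{horowitz04} Horowitz, J. L. and Lee, S. (2004). Semiparametric estimation of a panel data proportional hazards model with fixed effects. \emph{Journal of Econometrics}, 119:155--198.
\bibitem[Huynh(2026)]{huynh26} Huynh, H. D. (2026). Nonparametric abundance estimation from replicated first-detection times. arXiv:2612.21751.
\bibitem[Ivan et al.(2013)]{ivan13} Ivan, J. S., White, G. C., and Shenk, T. M. (2013). Using auxiliary telemetry information to estimate animal density from capture-recapture data. \emph{Ecology}, 94:809--816.
\bibitem[Link(2003)]{link03} Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics}, 59:1123--1130.
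\bibitem[Negahban et al.(2017)]{negahban17} Negahban, S., Oh, S., and Shah, D. (2017). Rank centrality: ranking from pairwise comparisons. \emph{Operations Research}, 65:266--287.
\bibitem[Panchaud et al.(2026)]{panchaud26} Panchaud, C., King, R., Borchers, D., and Worthington, H. (2026). Incorporating animal movement into continuous-time spatial capture-recapture models. arXiv:2608.17046.
\bibitem[Penrose and Yukich(2002)]{penrose02} Penrose, M. D. and Yukich, J. E. (2002). Limit theory for random sequential packing and deposition. \emph{Annals of Applied Probability}, 12:272--301.
\bibitem[Reich and Gardner(2014)]{reich14} Reich, B. J. and Gardner, B. (2014). A spatial capture-recapture model for territorial species. \emph{Environmetrics}, 25:630--637.
\bibitem[Seaton et al.(2026)]{seaton26} Seaton, A. E., Borchers, D. L., Groenenberg, M., and Stevenson, B. (2026). Spatial capture-recapture with penalized regression splines to flexibly model wildlife density and distribution. arXiv:2606.01932.
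\bibitem[Somerton and Kikkawa(1995)]{somerton95} Somerton, D. A. and Kikkawa, B. S. (1995). A stock survey technique using the time to capture individual fish on longlines. \emph{Canadian Journal of Fisheries and Aquatic Sciences}, 52:260--267.
\bibitem[von Bahr and Esseen(1965)]{bahr65} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303.
\end{thebibliography}

\end{document}
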